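# A short proof of the optimal learning strategy for Kriging-based reliability analysis

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Adaptive Kriging methods estimate a probability of failure from a few carefully selected evaluations of a performance function. Zhou, Luo and Pan derived a variance-optimal selection rule that accounts for the correlation among candidate samples. This article proves their theorem by expanding one square, with no limit argument and no covariance matrix. The proof covers every finite candidate set and every correlation structure. Optimality has the meaning used in their derivation, where the selected sample becomes certain and the other samples keep their variances and covariances. If the whole Kriging model is instead conditioned on the new response, their learning function is a lower bound for the expected variance reduction, with an explicit remainder. An exact example shows that the optimality statement is false under this second reading.

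**Key words**: *Reliability analysis; Kriging; Gaussian Process Regression; Active learning; Variance reduction*

## 1. Introduction

The safety of an engineering system with random inputs is commonly measured by its probability of failure,

$$P_f=\int_{g(\boldsymbol x)\le 0} f(\boldsymbol x)\,d\boldsymbol x, \tag{1}$$

where $f$ is the joint density of the inputs and $g$ is the performance function. Monte Carlo simulation needs many evaluations of $g$, so an expensive $g$ is often replaced by a surrogate. Kriging, or Gaussian process regression, suits this purpose because it also quantifies its own uncertainty.

A learning function uses this uncertainty to choose the next training point. Bichon et al. [1] introduced the expected feasibility function, and Echard et al. [2] introduced the $U$ function. Bect et al. [3] formulated the choice as minimizing the expected posterior variance of the failure probability, and Chevalier et al. [4] expressed that criterion through bivariate normal probabilities. Zhu and Du [5] ranked the Monte Carlo samples by their contributions to the current variance, including the covariances between failure indicators.

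The closest work is that of Zhou, Luo and Pan [6]. Their main result, Theorem 3, identifies the sample whose enrichment removes the most variance when the Kriging correlation is retained. Their proof, the only one we know of, assembles the covariance matrix of all failure indicators and appeals to a central limit theorem for the variance of their sum. It then lets one Kriging variance tend to zero and subtracts a row and a column from a double sum.

In this article, the number of failed samples is treated as a single random variable, which reduces the proof to one line, Eq. (8). The argument of [6] is also elementary at its core, and the gain lies in removing its intermediate steps. The learning functions are due to [6], and the variance identities used here are classical. We also determine the scope of the theorem: it holds for the enrichment rule used in [6], but not for full updating of the Kriging model.

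Section 2 fixes the model and the meaning of optimality. Sections 3 and 4 treat uncorrelated and correlated responses, and the main proof in Section 4 needs only the definitions of Section 2. Section 5 covers multiple samples and full updating. Section 6 gives the counterexample, and Section 7 concludes.

## 2. Kriging-based reliability analysis

### 2.1 Kriging responses and failure indicators

Let $S=\{\boldsymbol x_1,\dots,\boldsymbol x_N\}$ be the candidate design samples. Given the current training data, their Kriging responses are jointly normal:

$$(Y_1,\dots,Y_N)\sim \mathcal N(\boldsymbol\mu,\boldsymbol\Sigma),\qquad \sigma_k^2=\Sigma_{k,k}.$$

The mean is arbitrary, and $\boldsymbol\Sigma$ may be any positive semidefinite matrix. The failure indicators, the failure count and the stochastic estimator of the failure probability are

$$I_k=\mathbf 1\{Y_k\le 0\},\qquad T=\sum_{k=1}^N I_k,\qquad \tilde P_f=\frac TN. \tag{2}$$

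With $\Phi$ the standard normal distribution function, the mean and variance of $I_k$ are

$$p_k=\Phi\!\left(-\frac{\mu_k}{\sigma_k}\right),\qquad \sigma_b^2(\boldsymbol x_k)=p_k(1-p_k)=\Phi\!\left(-\frac{\mu_k}{\sigma_k}\right)\Phi\!\left(\frac{\mu_k}{\sigma_k}\right). \tag{3}$$

Thus $\sigma_b$ is a standard deviation, as in [6, Eq. (36)]. The square root is omitted by a misprint in the line following [6, Eq. (50)]. If $\sigma_k=0$, then $I_k=p_k$ is constant, and every product containing $\sigma_b(\boldsymbol x_k)$ is read as zero.

### 2.2 Enrichment and optimality

In [6, Eqs. (26) and (52)], enriching $\boldsymbol x_i$ sets the variance and covariances of $I_i$ to zero and retains all the others. This amounts to replacing $I_i$ by a constant $c$, so that the estimator becomes

$$\tilde P_f^{(i)}=\frac{T-I_i+c}{N}. \tag{4}$$

We call this rule *local enrichment*. Following [6], a learning strategy is *optimal* if it selects a sample that maximizes

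$$\mathrm{Var}\big[\tilde P_f\big]-\mathrm{Var}\big[\tilde P_f^{(i)}\big]=\frac{\mathrm{Var}[T]-\mathrm{Var}[T-I_i]}{N^2}. \tag{5}$$

## 3. Optimal learning without Kriging correlation

The uncorrelated case is treated first. The two statements below are Theorem 1 and Lemma 1 of [6].

***Theorem 1***. If the responses are uncorrelated, the optimal samples are exactly the maximizers of $\sigma_b^2(\boldsymbol x_i)$.

**Proof**. Uncorrelated jointly normal variables are independent. Hence $\mathrm{Var}[T]=\mathrm{Var}[T-I_i]+\mathrm{Var}[I_i]$, and Eq. (5) equals $\sigma_b^2(\boldsymbol x_i)/N^2$. ∎

***Lemma 1***. Among samples with $\sigma_i>0$, maximizing $\sigma_b^2(\boldsymbol x_i)$ is equivalent to minimizing $U_i=|\mu_i|/\sigma_i$.

**Proof**. By Eq. (3), $\sigma_b^2(\boldsymbol x_i)=\frac14-\big(\Phi(U_i)-\frac12\big)^2$, which is strictly decreasing for $U_i\ge0$. ∎

## 4. Optimal learning with Kriging correlation

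The next statement is Theorem 3 of [6]. It includes the correlation formula of their Theorem 2, so that no result of that paper is assumed.

***Theorem 2 (main theorem)***. For arbitrary Kriging correlation, the optimal samples are exactly the maximizers over $S$ of

$$\Gamma_i=2\sum_{k=1}^N\rho^b_{i,k}\,\sigma_b(\boldsymbol x_i)\,\sigma_b(\boldsymbol x_k)-\sigma_b^2(\boldsymbol x_i). \tag{6}$$

Here $\rho^b_{i,k}$ is the correlation of $I_i$ and $I_k$. For nonconstant indicators it equals

$$\rho^b_{i,k}=\frac{\Phi_2\!\left([0,0];[\mu_i,\mu_k],\begin{bmatrix}\Sigma_{i,i}&\Sigma_{i,k}\\ \Sigma_{k,i}&\Sigma_{k,k}\end{bmatrix}\right)-p_ip_k}{\sigma_b(\boldsymbol x_i)\,\sigma_b(\boldsymbol x_k)}, \tag{7}$$

where $\Phi_2$ is the bivariate normal distribution function with the indicated mean and covariance.

**Proof**. The product $I_iI_k$ is the indicator of $\{Y_i\le0,\,Y_k\le0\}$, so the numerator in Eq. (7) is $\mathrm{Cov}(I_i,I_k)$. Expanding the square in $\mathrm{Var}[T-I_i]$ gives

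$$\mathrm{Var}[T]-\mathrm{Var}[T-I_i]=2\,\mathrm{Cov}(I_i,T)-\mathrm{Var}[I_i]=\Gamma_i. \tag{8}$$

Thus Eq. (5) equals $\Gamma_i/N^2$. ∎

***Remark***. Eq. (8) is exact for every $N$ and does not use normality. It also has a direct statistical meaning. Suppose that, after observing $Y_i$, one corrects only the $i$th term of the usual estimate $N^{-1}\sum_k p_k$, obtaining $N^{-1}\big(I_i+\sum_{k\ne i}p_k\big)$. As a predictor of $\tilde P_f$, this has mean squared error $\mathrm{Var}[T-I_i]/N^2$ under the correlated Kriging model. Theorem 2 selects the sample that minimizes this error.

## 5. Multiple samples and full updating

Let $A\subseteq\{1,\dots,N\}$ index a group of samples, and put $T_A=\sum_{i\in A}I_i$. The same expansion gives the gain from enriching all of them locally:

$$\Gamma_A:=\mathrm{Var}[T]-\mathrm{Var}[T-T_A]=\sum_{i\in A}\Gamma_i-\sum_{\substack{i,j\in A\\ i\ne j}}\mathrm{Cov}(I_i,I_j). \tag{9}$$

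The responses $\boldsymbol Y_A=(Y_i)_{i\in A}$ also carry information about the other samples. By *full updating* we mean conditioning the model on $\boldsymbol Y_A$, with the kernel parameters and process variance held fixed. The expected gain is then

$$\Delta_A=\mathrm{Var}[T]-\mathrm E\big[\mathrm{Var}[T\mid \boldsymbol Y_A]\big]. \tag{10}$$

Maximizing it is the stepwise uncertainty reduction strategy of [3], [4]. We write $\Delta_i$ when $A=\{i\}$.

***Theorem 3***. For every $A$,

$$\Delta_A=\Gamma_A+\mathrm{Var}\big[\mathrm E[T-T_A\mid \boldsymbol Y_A]\big]. \tag{11}$$

In particular $\Delta_A\ge\Gamma_A$, with equality when the responses are uncorrelated.

**Proof**. Since $T_A$ is a function of $\boldsymbol Y_A$, the variables $T$ and $T-T_A$ have the same conditional variance. The law of total variance for $T-T_A$ therefore gives

$$\mathrm E\big[\mathrm{Var}[T\mid \boldsymbol Y_A]\big]=\mathrm{Var}[T-T_A]-\mathrm{Var}\big[\mathrm E[T-T_A\mid \boldsymbol Y_A]\big].$$

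Subtracting this from $\mathrm{Var}[T]$ proves Eq. (11). For uncorrelated responses, $T-T_A$ is independent of $\boldsymbol Y_A$, so the last term vanishes. ∎

Theorem 1 consequently remains true under full updating. For correlated responses, the following weaker guarantee holds.

***Lemma 2***. If all the covariances $\mathrm{Cov}(I_i,I_k)$ are nonnegative and $i^*$ maximizes $\Gamma_i$, then $\Delta_{i^*}\ge N^{-1}\max_j\Delta_j$.

**Proof**. The assumption gives $\mathrm{Cov}(I_i,T)\ge\mathrm{Var}[I_i]$, so $\Gamma_i\ge\mathrm{Cov}(I_i,T)$ by Eq. (8). Summing over $i$ and using Theorem 3, we obtain for every $j$

$$N\Delta_{i^*}\ge N\Gamma_{i^*}\ge\sum_{i=1}^N\Gamma_i\ge\mathrm{Var}[T]\ge\Delta_j. \qquad ∎$$

## 6. An exact example

This section shows that local enrichment cannot be replaced by full updating in Theorem 2.

Let $n\ge3$ and $N=n+1$. Take $Y_1=\dots=Y_n$ to be one normal variable of unit variance, with its mean chosen so that its failure indicator has variance $1/(8n)$. Take $Y_N$ to be an independent standard normal variable. Then

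$$T=nI_1+I_N,\qquad \mathrm{Var}[T]=\frac n8+\frac14. \tag{12}$$

Any observation reveals one of these two independent summands and leaves the law of the other unchanged. Together with Eq. (8), this gives Table 1.

**Table 1.** Exact gains under local enrichment and full updating.

| Selected sample | $\Gamma_i$ | $\mathrm{Var}[T\mid Y_i]$ | $\Delta_i$ |
|---|---|---|---|
| $i\le n$ | $\frac14-\frac1{8n}$ | $\frac14$ | $\frac n8$ |
| $i=N$ | $\frac14$ | $\frac n8$ | $\frac14$ |

The unique maximizer of $\Gamma_i$ is $\boldsymbol x_N$. Under full updating it is the worst choice, and it achieves only the fraction $2/(N-1)$ of the best gain. The order $1/N$ in Lemma 2 is therefore sharp. The conditional variances in Table 1 do not depend on the observed value, so replacing their expectation by a median or a mode does not change the conclusion.

Perfect correlation is used only to simplify the arithmetic. Appendix A1 produces the same failure with ordinary Kriging, the Gaussian kernel and distinct candidate samples.

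## 7. Conclusion

The correlated learning strategy of Zhou, Luo and Pan follows from expanding $\mathrm{Var}[T-I_i]$. This proves their theorem for every finite candidate set and every covariance structure, under the enrichment rule used in their derivation. Full updating adds the nonnegative remainder in Eq. (11). The remainder vanishes for uncorrelated responses, but for correlated responses it can reverse the ranking of the candidates.

## Appendix

### A1. The example within ordinary Kriging

We show that, for every sufficiently large $n$, there are $N=n+1$ distinct candidates such that $\boldsymbol x_N$ uniquely maximizes $\Gamma_i$ while $\Delta_N/\Delta_1<3/n$.

Use ordinary Kriging on $\mathbb R^2$ with kernel $R(\boldsymbol x,\boldsymbol x')=\exp(-\|\boldsymbol x-\boldsymbol x'\|^2)$ and any fixed process variance $\sigma^2>0$. Let the training points be $\boldsymbol x_\pm=(\pm1,0)$, with responses $\pm1$. The Kriging mean is

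$$\mu(\boldsymbol x)=\frac{R(\boldsymbol x,\boldsymbol x_+)-R(\boldsymbol x,\boldsymbol x_-)}{1-e^{-4}}. \tag{A.1}$$

The Kriging covariance $K$ is the covariance of the prediction errors

$$\varepsilon(\boldsymbol x)=Z(\boldsymbol x)-\frac{1+\mu(\boldsymbol x)}2Z(\boldsymbol x_+)-\frac{1-\mu(\boldsymbol x)}2Z(\boldsymbol x_-), \tag{A.2}$$

where $Z$ is the centered Gaussian process with covariance $\sigma^2R$. Both $\mu$ and $K$ are continuous. Since the Gaussian kernel is strictly positive definite, $K(\boldsymbol x,\boldsymbol x)>0$ for $\boldsymbol x\ne\boldsymbol x_\pm$. Write $Y(\boldsymbol x)$ for the Gaussian process with mean $\mu$ and covariance $K$.

Set $\boldsymbol x_N=(0,0)$, so that $\mu(\boldsymbol x_N)=0$, and define $H(s)=e^{-s^2}(e^{-1}\cosh 2s-1)$. Eq. (A.2) gives

$$\mathrm{Cov}\big(Z(s,t),\varepsilon(\boldsymbol x_N)\big)=-\sigma^2e^{-t^2}H(s).$$

Since $H$ is even, a second use of Eq. (A.2) gives

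$$K\big((s,t),\boldsymbol x_N\big)=\sigma^2\big(H(1)-e^{-t^2}H(s)\big). \tag{A.3}$$

We have $H(1)>0$ because $\cosh2>e$, and $H'(1)=2e^{-1}(1-e^{-3})>0$. Hence, for some $\delta>0$, the curve

$$\boldsymbol a(s)=\left(s,\sqrt{\ln\frac{H(s)}{H(1)}}\right),\qquad 1<s<1+\delta, \tag{A.4}$$

is well defined. By Eq. (A.3) and joint normality, $Y(\boldsymbol x_N)$ is independent of the family of responses on this curve.

As $s\downarrow1$, the point $\boldsymbol a(s)$ tends to $\boldsymbol x_+$, so its Kriging mean tends to $1$ and its Kriging variance tends to $0$. Thus $\sigma_b^2(\boldsymbol a(s))$ is positive, continuous and tends to $0$. By the intermediate value theorem, for every large $n$ some point $\boldsymbol a$ of the curve satisfies $\sigma_b^2(\boldsymbol a)=1/(8n)$.

Fix such an $n$, and let $\boldsymbol x_1,\dots,\boldsymbol x_n$ be distinct points of the curve tending to $\boldsymbol a$. Independence gives $\Gamma_N=\Delta_N=1/4$ throughout. For $k\le n$ we have $Y_k\to Y(\boldsymbol a)$ in mean square. Since $\mathrm P(Y(\boldsymbol a)=0)=0$, the indicators $I_k$ converge to $\mathbf 1\{Y(\boldsymbol a)\le0\}$ in probability, and hence in mean square. With $W=I_1+\dots+I_n$, it follows that

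$$\Gamma_k\to\frac14-\frac1{8n},\qquad \mathrm{Var}[W]\to\frac n8,\qquad \mathrm E\big[\mathrm{Var}[W\mid Y_1]\big]\le\mathrm E\big[(W-nI_1)^2\big]\to0. \tag{A.5}$$

The inequality holds because $nI_1$ is a function of $Y_1$. By the independence of $I_N$,

$$\Delta_1=\mathrm{Var}[W]-\mathrm E\big[\mathrm{Var}[W\mid Y_1]\big]\to \frac n8.$$

Once the points are close enough to $\boldsymbol a$, we therefore have $\Gamma_k<\Gamma_N$ for all $k\le n$ and $\Delta_1>n/12$. This gives $\Delta_N/\Delta_1<3/n$. ∎
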